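# A SHORT PROOF OF ALMOST SURE CONVERGENCE FOR LINE-SEARCH SECOND-ORDER STOCHASTIC METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the LSOS method of di Serafino, Krejić, Krklec Jerinkić and Viola converges almost surely on strongly convex problems with noisy function, gradient and Hessian values. A nonnegative supermartingale handles the runs in which the line search is switched off. A one-line identity and Lévy's zero–one law handle the remaining runs. The proof does not need the original hypothesis of bounded iterates, and it closes a gap in the original argument. Examples show that the conventions under which we read the theorem cannot be dropped, and that the companion statements for finite sums are false as stated.

**Key words.** Stochastic optimization, inexact Newton methods, nonmonotone line search, almost sure convergence.

**AMS subject classifications.** 90C15, 65K05, 62L20.

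## 1. Introduction.

The problem of interest is

$$\min_{\mathbf x\in\mathbb R^n}\phi(\mathbf x),\tag{1.1}$$

where $\phi$ is smooth and strongly convex, and $\phi$ and its derivatives are observed with random errors. The Line-search Second-Order Stochastic (LSOS) method [2] moves along inexact Newton directions. It runs a line search until the step length falls below a threshold, and then follows a predefined gain sequence. The main theorem on this method, [2, Theorem 4.2], says that the iterates converge almost surely to the solution of (1.1), provided they are bounded.

Gain sequences go back to Robbins and Monro [9], and they were combined with line searches in [6, 7]. In [2], the gain phase is treated through a theory of gradient-related directions (Theorem 3.3, Lemma 3.7 and Corollary 3.9 there). That theory rests on the Robbins–Siegmund theorem [10] and on bounded iterates. The line-search phase is treated by taking conditional expectations in the Armijo inequality and then applying Markov's inequality and the Borel–Cantelli lemma. This step has a gap. The Armijo inequality is known only on the event that the line search survives, and the noise need not be centered on that event.

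The journal version [3] analyzes a different algorithm, for finite sums, in which a second sample validates each step. Its gain-phase proof [3, Theorem 3.8] is the closest to ours. It avoids bounded iterates by absorbing error terms into the descent term, using a case distinction on the gradient norm, and then applies [10]. A related method is studied in [5], where the event that validation eventually always succeeds is handled by using the finiteness of the set of samples.

**Our contribution.** We prove [2, Theorem 4.2] without assuming bounded iterates. The whole proof consists of Lemma 3.1, Proposition 3.2 and the proof of Theorem 4.1. Its only probabilistic input beyond elementary inequalities is martingale convergence.

The main simplification is that we never estimate the decrease of $\phi$ in a line-search step. We sum the Armijo inequalities first, which controls the noisy gradients. The identity (4.2) then transfers this control to the true gradients. We have not seen this argument used for line searches, although it is related to the convergence theorem for conditional expectations of Blackwell and Dubins [1]. The rest streamlines known ideas: the direction estimates are essentially those of [2, 3], the absorption step is as in [3], and adding a convergent tail to obtain a supermartingale is the classical device behind [10].

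The theorem has to be read with three conventions, all of which the proof in [2] also uses. We state them in Remark 2.5 and show that the theorem is false if any one is dropped. We do not prove the finite-sum statements of [2, section 6], because they admit a counterexample.

**Notation.** The Euclidean norm is $\|\cdot\|$, the indicator of an event $A$ is $1_A$, and $\mathbb E_k$ stands for $\mathbb E(\cdot\,|\mathcal F_k)$. We write "a.s." for "almost surely".

**Outline of the paper.** Section 2 describes the method and the assumptions. Sections 3 and 4 contain the proof. Section 5 gives the counterexamples, on which the proof does not depend, and section 6 concludes.

## 2. Preliminaries.

Let $f$ be the noisy objective function. Let $\mathbf g_k$ be the gradient estimate and $B_k$ the symmetric Hessian estimate at the iterate $\mathbf x_k$. We put

$$\mathbf h_k=\nabla\phi(\mathbf x_k),\qquad \mathbf e_k=\mathbf g_k-\mathbf h_k,\qquad \varepsilon_k=f(\mathbf x_k)-\phi(\mathbf x_k).$$

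**Algorithm 2.1** (LSOS, [2, Algorithm 4.1]). The data are $\mathbf x_0$, $\eta\in(0,1)$, $t_{\min}>0$ and deterministic nonnegative sequences $\{\alpha_k\}$, $\{\delta_k\}$, $\{\zeta_k\}$. The line search is initially active. For $k=0,1,2,\dots$:

1. Choose $\mathbf d_k$ with
$$\|B_k\mathbf d_k+\mathbf g_k\|\le\delta_k\|\mathbf g_k\|.\tag{2.1}$$
2. If the line search is active, choose $t_k\ge0$ with
$$f(\mathbf x_k+t_k\mathbf d_k)\le f(\mathbf x_k)+\eta t_k\mathbf g_k^\top\mathbf d_k+\zeta_k.\tag{2.2}$$
If $t_k<t_{\min}$, deactivate the line search permanently.
3. If the line search is inactive, set $t_k=\alpha_k$.
4. Set $\mathbf x_{k+1}=\mathbf x_k+t_k\mathbf d_k$.

Let $\tau\in\{0,1,\dots,\infty\}$ be the iteration at which the line search is deactivated. Thus (2.2) holds with $t_k\ge t_{\min}$ for $k<\tau$, and $t_k=\alpha_k$ for $k\ge\tau$.

Let $\{\mathcal F_k\}$ be any filtration that records the state of the algorithm at the start of each iteration. This means that $\mathbf x_k$ is $\mathcal F_k$-measurable and $\{\tau\ge k\}\in\mathcal F_k$. We do not assume that $\mathbf h_k$ is integrable. Where necessary, $\mathbb E_k$ is computed on the events $\{\|\mathbf x_k\|\le r\}$, $r=1,2,\dots$.

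ASSUMPTION 2.1. *The function $\phi$ is twice continuously differentiable. There are constants $0<\mu\le L$ with $\mu I\preceq\nabla^2\phi(\mathbf x)\preceq LI$ for all $\mathbf x$ and $\mu I\preceq B_k\preceq LI$ for all $k$.*

ASSUMPTION 2.2. *We have $\alpha_k>0$, $\delta_k\to0$ and*

$$\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty,\qquad\sum_k\alpha_k\delta_k<\infty,\qquad Z:=\sum_k\zeta_k<\infty.$$

ASSUMPTION 2.3. *There is $M>0$ such that $\mathbb E_k\mathbf e_k=\mathbf 0$ and $\mathbb E_k\|\mathbf e_k\|^2\le M$ for all $k$. Given $\mathcal F_k$, the matrix $B_k$ is independent of $\mathbf e_k$.*

ASSUMPTION 2.4. *For all $k$, the error $\varepsilon_k$ is integrable and $\mathbb E_k\varepsilon_k=0$.*

These are the hypotheses of [2, Theorem 4.2], including the standing ones from section 3 of that paper, with boundedness of the iterates omitted. The noise conditions are imposed only at the current iterate.

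*Remark* 2.5. The formulation above makes three conventions explicit.

(a) A single noisy function $f$ is used, as in [2, (2.1) and (4.2)]. Hence the value accepted in one test (2.2) is the reference value in the next.

(b) The phase of the algorithm is part of the information in $\mathcal F_k$. In [2], $\mathcal F_k$ is defined through the iterates alone, but the proof treats the phase as known. If the phase can be read from the iterates, that filtration is admissible here.

(c) The forcing terms tend to zero. This is stipulated in [2] just before (3.3), and is listed in [3, Assumption 3.4].

Let $\mathbf x_*$ be the solution of (1.1), and define

$$\Phi_k=\phi(\mathbf x_k)-\phi(\mathbf x_*),\qquad S_k=\|\mathbf h_k\|^2+M.$$

Assumption 2.3 gives $\mathbb E_k\|\mathbf g_k\|^2\le S_k$. Taylor's formula and Assumption 2.1 give the standard inequalities

$$\mu^2\|\mathbf x_k-\mathbf x_*\|^2\le2\mu\Phi_k\le\|\mathbf h_k\|^2,\tag{2.3}$$

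$$\Phi_{k+1}\le\Phi_k+t_k\mathbf h_k^\top\mathbf d_k+\tfrac L2t_k^2\|\mathbf d_k\|^2.\tag{2.4}$$

We use two textbook forms of martingale convergence [11, Chapters 11 and 14].

THEOREM 2.6. (i) (Doob) *A nonnegative supermartingale converges a.s. to a finite limit.*

(ii) (Lévy) *If $A\in\sigma(\bigcup_k\mathcal F_k)$, then $\mathbb E_k1_A\to1_A$ a.s.*

## 3. Convergence theory with predefined step lengths.

Set

$$\theta_k=\frac{\delta_k}{\mu}+\frac{2L\alpha_k}{\mu^2}.$$

By Assumption 2.2, $\theta_k\to0$ and $\sum_k\alpha_k\theta_k<\infty$. Fix a deterministic index $\bar k$ such that $\theta_k\le1/(2L)$ for all $k\ge\bar k$.

LEMMA 3.1. *Let Assumptions 2.1 to 2.3 hold. For $k\ge\bar k$,*

$$\|\mathbf d_k\|\le\frac2\mu\|\mathbf g_k\|,\qquad
\mathbf g_k^\top\mathbf d_k\le-\frac{\|\mathbf g_k\|^2}{2L},\qquad
\mathbf h_k^\top\mathbb E_k\mathbf d_k\le-\frac{\|\mathbf h_k\|^2}{L}+\frac{\delta_k}{\mu}S_k.$$

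*Proof.* By (2.1), $\mathbf d_k=-B_k^{-1}\mathbf g_k+\mathbf u_k$ with $\|\mathbf u_k\|\le(\delta_k/\mu)\|\mathbf g_k\|$. The first two bounds follow from $L^{-1}I\preceq B_k^{-1}\preceq\mu^{-1}I$ and $\delta_k/\mu\le1/(2L)$. Assumption 2.3 gives $\mathbb E_k(B_k^{-1}\mathbf e_k)=\mathbf 0$, so

$$\mathbf h_k^\top\mathbb E_k\mathbf d_k=-\mathbb E_k(\mathbf h_k^\top B_k^{-1}\mathbf h_k)+\mathbf h_k^\top\mathbb E_k\mathbf u_k.$$

The third bound follows because $\|\mathbf h_k\|$ and $\mathbb E_k\|\mathbf g_k\|$ are both at most $\sqrt{S_k}$. ∎

PROPOSITION 3.2. *Let Assumptions 2.1 to 2.3 hold. Then $\mathbf x_k\to\mathbf x_*$ a.s. on $\{\tau<\infty\}$.*

*Proof.* The event $\{\tau<\infty\}$ is the union of the events $G=\{\tau<m,\ \Phi_m\le R\}\in\mathcal F_m$ over the integers $m\ge\bar k$ and $R\ge1$. Fix one of them. On $G$ we have $t_k=\alpha_k$ for $k\ge m$. Hence (2.4), Lemma 3.1, the bound $\theta_k\le 1/(2L)$ and (2.3) give, on $G$,

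$$\mathbb E_k\Phi_{k+1}\le\Phi_k-\frac{\alpha_k}{L}\|\mathbf h_k\|^2+\alpha_k\theta_kS_k\le\Phi_k-\frac\mu L\alpha_k\Phi_k+M\alpha_k\theta_k.$$

Put $V_k=1_G\big(\Phi_k+M\sum_{j\ge k}\alpha_j\theta_j\big)\ge0$. Then $V_m$ is bounded and

$$\mathbb E_kV_{k+1}\le V_k-\frac\mu L\alpha_k1_G\Phi_k,\qquad k\ge m.$$

By Theorem 2.6(i), $\Phi_k$ converges a.s. on $G$. Taking expectations and summing gives $\mathbb E\sum_{k\ge m}\alpha_k1_G\Phi_k<\infty$. Since $\sum_k\alpha_k=\infty$, the limit is zero a.s. on $G$, and (2.3) completes the proof. ∎

*Remark* 3.3. The proof works whenever there are constants $a,b>0$ such that, for large $k$,

$$\mathbf h_k^\top\mathbb E_k\mathbf d_k\le-a\|\mathbf h_k\|^2+b\delta_kS_k,\qquad\mathbb E_k\|\mathbf d_k\|^2\le bS_k.$$

One takes $\theta_k=b(\delta_k+L\alpha_k/2)$ and replaces $1/L$ by $a$. These bounds are immediate from [2, Assumptions 3.1 and 3.2]. They also follow as in Lemma 3.1 when the right-hand side of (2.1) is $\delta_k\gamma_k$, with $\mathbb E_k\gamma_k^2$ at most a constant times $S_k$. Thus the same argument proves Theorems 3.3, 3.8 and 3.10 of [2], with no boundedness hypothesis.

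## 4. Convergence theory of Algorithm LSOS.

We now add the runs in which the line search never stops.

THEOREM 4.1. *Let Assumptions 2.1 to 2.4 hold, and let $\{\mathbf x_k\}$ be generated by Algorithm 2.1. Then $\mathbf x_k\to\mathbf x_*$ a.s.*

*Proof.* Let $m=\bar k$ and $c=\eta t_{\min}/(2L)$. By Proposition 3.2, it suffices to prove a.s. convergence on $A=\{\tau=\infty,\ \Phi_m\le R\}$ for each integer $R\ge1$. This event is the intersection of the events

$$A_p=\{\tau\ge p,\ \Phi_m\le R\}\in\mathcal F_p,\qquad p>m.$$

On $A_p$, we sum (2.2) over $m\le k<p$. Lemma 3.1 and $\Phi_p\ge0$ give

$$c\sum_{k=m}^{p-1}\|\mathbf g_k\|^2\le f(\mathbf x_m)-f(\mathbf x_p)+Z\le R+Z+|\varepsilon_m|-\varepsilon_p.$$

Assumption 2.4 gives $\mathbb E(1_{A_p}\varepsilon_p)=0$. We integrate over $A_p$, use $A\subset A_p$ on the left, and let $p\to\infty$ to obtain

$$c\sum_{k\ge m}\mathbb E\big(1_A\|\mathbf g_k\|^2\big)\le R+Z+\mathbb E|\varepsilon_m|<\infty.\tag{4.1}$$

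So the nonnegative variables $Y_k=\mathbb E_k(1_A\|\mathbf g_k\|^2)$, $k\ge m$, have an integrable sum, and $Y_k\to0$ a.s.

Let $\pi_k=\mathbb E_k1_A$. Since $\mathbf h_k=\mathbf g_k-\mathbf e_k$ is $\mathcal F_k$-measurable and $\mathbb E_k\mathbf e_k=\mathbf 0$,

$$\pi_k\mathbf h_k=\mathbb E_k(1_A\mathbf g_k)+\mathbb E_k\big((1-1_A)\mathbf e_k\big).\tag{4.2}$$

The Cauchy–Schwarz inequality now gives

$$\pi_k\|\mathbf h_k\|\le\sqrt{Y_k}+\sqrt{M(1-\pi_k)}.$$

By Theorem 2.6(ii), $\pi_k\to1$ a.s. on $A$. Therefore $\mathbf h_k\to\mathbf 0$ a.s. on $A$, and (2.3) completes the proof. ∎

*Remark* 4.2. Assumption 2.4, which comes from [2], is a real restriction, because a line search favors points with negative errors. Our proof uses it only to obtain (4.1). It can therefore be replaced by $\sup_k\mathbb E|\varepsilon_k|<\infty$. In particular, Theorem 4.1 also holds for uniformly bounded function noise, biased or not.

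## 5. Necessity of the conventions, and finite sums.

In all the examples, $n=1$, $B_k=1$, $\eta=t_{\min}=1/2$ and $\alpha_k=1/(k+2)$. The objective is $\phi(x)=x^2/2$ up to an additive constant, and $\{\zeta_k\}$ is any nonnegative summable sequence. Unless stated otherwise, $\delta_k=0$, so that $d_k=-g_k$. The variables $s_k$ are independent uniform signs.

Each of the first three examples drops one convention of Remark 2.5. In each, the iterates are a.s. bounded, yet with positive probability they do not converge to $x_*=0$.

*Example* 5.1 (the function is redrawn at each iteration). Let $x_0=1$ and $g_k=x_k-s_k$, so that a unit step leads to $s_k$. At iteration $k$, use

$$f_k(x)=\phi(x)+\xi_k1_{\{x\ne x_k\}}$$

on both sides of (2.2). The $\xi_k$ are centered, independent of each other and of the signs, and satisfy $\mathbb P(\xi_k=-4)=1-2^{-k-2}$. The line search returns $1$ if this step is acceptable, and $0$ otherwise.

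Given the past, $f_k$ is unbiased at every fixed point and at $x_k$. It is also unbiased at $x_{k+1}$, because $x_{k+1}\ne x_k$ exactly when $s_k\ne x_k$. All iterates lie in $[-1,1]$. With probability at least $1/2$, we have $\xi_k=-4$ for all $k$. Then every unit step is accepted, and $|x_k|=1$ for all $k$.

*Example* 5.2 (the filtration omits the phase). Let $x_0=0$. Let the $e_k$ be independent, with the mixture laws $(1-2^{-k})\,\mathrm{Unif}[-1,1]+2^{-k}\mathcal N(0,1)$. Let $H$ be an event of probability $1/2$ that is independent of them. On $H$, take unit steps, so that $x_{k+1}=-e_k$. Off $H$, let the first line search return $0$, so that $\tau=0$.

Put $\mathcal G_k=\sigma(x_0,\dots,x_k)$. Both on $H$ and off $H$, the vector $(x_1,\dots,x_k)$ has an everywhere positive density. Hence $q_k=\mathbb P(H|\mathcal G_k)$ lies in $(0,1)$. The iterates are a.s. distinct, so we may define $f$ to equal $\phi$ away from them and to have the errors

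$$\varepsilon_k=W_k\,\frac{q_k-1_H}{1-q_k},\qquad W_k=\phi(x_k)+\sum_{j<k}(x_{j+1}-x_j)^2.$$

Then $\mathbb E|\varepsilon_k|=2\,\mathbb E(1_HW_k)<\infty$ and $\mathbb E(\varepsilon_k|\mathcal G_k)=0$. Also, $e_k$ is independent of $(x_0,\dots,x_k,\varepsilon_k)$. So Assumptions 2.1 to 2.4 hold for $\{\mathcal G_k\}$.

On $H$ we have $f(x_{k+1})=f(x_k)-d_k^2$, so the unit steps do satisfy (2.2). By the two Borel–Cantelli lemmas, the iterates on $H$ are a.s. bounded and do not tend to zero. Off $H$ they converge a.s. by Proposition 3.2, and so are bounded too.

*Example* 5.3 (the forcing terms do not vanish). Let $f=\phi$, $x_0=0$ and $K=\{2,4,8,\dots\}$. For $k\notin K$, take $e_k=0$ and $\delta_k=0$. The unit step is then accepted and leads to $0$. For $k\in K$ we thus have $x_k=0$, and we take $g_k=d_k=s_k$ and $\delta_k=2$. Then (2.1) holds, and so does (2.2) with $t_k=1$. Hence $\sum_k\alpha_k\delta_k<\infty$, but $|x_{k+1}|=1$ for every $k\in K$.

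The last example concerns the finite-sum method [2, Algorithm 5.1]. That method backtracks from $t=1$ on a freshly sampled function and never switches to a gain sequence. Similar pairs of quadratics serve as counterexamples for stochastic Polyak step lengths in [4, 8].

*Example* 5.4 (finite sums). Let half of the summands be $(x-1)^2/2$ and the other half $(x+1)^2/2$. Sample one summand uniformly at each iteration, and use its exact derivatives. The sampled function is $(x-s_k)^2/2$, and $d_k=s_k-x_k$. The test for $t_k=1$ reads $0\le(1/2-\eta)d_k^2+\zeta_k$, which always holds. Therefore

$$x_{k+1}=s_k,\qquad\phi(x_{k+1})-\phi(x_*)=\tfrac12\qquad\text{for all }k.$$

The gradient estimate is unbiased and Lipschitz continuous, the Hessian is exact, and every step length equals $1$. Thus Theorems 6.2, 6.3, 6.4 and 6.6 of [2], and their complexity corollaries, do not hold as stated. The example does not apply to the modified algorithm of [3].

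## 6. Conclusions.

Almost sure convergence of LSOS follows from one lemma on the search direction and two applications of martingale convergence. Bounded iterates are not needed. The function values enter the proof only through the telescoping bound (4.1), so the argument applies to any other acceptance rule that yields such a bound.
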